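# Deadlines and Consensus: DeGroot Learning in Equilibrium on Undirected Networks with Small Persistent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Compte (2024) show that persistent transmission errors of small variance $\varpi$ lead agents who care about long-run opinions to abandon the DeGroot rule, anchor on their own signals, and bear an excess loss of order $\varpi^{1/3}$. We show that this cannot be extended to decisions taken at a known date $T$, however distant. Fix a connected undirected network with equally precise signals, and let each agent choose an anchoring weight and an updating speed in $(0,1/2]$. For small $\varpi$ and every $T\ge\log^2(1/\varpi)$, there is a strict Nash equilibrium in which everyone uses a DeGroot rule. Its excess loss is of order $\varpi\log^2(1/\varpi)$, and the best profile of these rules improves on it by a factor that tends to exactly four. If $T\ge\varpi^{-1/2}$, every pure equilibrium with excess loss below a fixed small constant is of this kind. With two players and independent errors, no pure equilibrium involves anchoring, at any positive noise level and any $T\ge2$.

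## 1 Introduction

Voters know years ahead on which day they will vote. A hiring committee knows when it will meet, and parents know when school applications close. People can talk at length before such a date, and what matters is the opinion they hold when it comes. Models of social learning usually replace the date by the long run, presuming that a distant deadline is much like no deadline. This presumption can fail once people choose how they learn.

We start from Banerjee and Compte (2024, henceforth BC). Agent $i$ has an initial signal, or *seed*, $x_i$, and updates her opinion by a Friedkin–Johnsen rule:

$$
y_i^{t+1}=(1-\gamma_i)y_i^t+\gamma_i\Big(m_ix_i+(1-m_i)\Big(\sum_jA_{ij}y_j^t+\xi_i\Big)\Big),\qquad y_i^0=x_i. \tag{FJ}
$$

Here $\xi_i$ is a persistent error in what she hears, with variance $\varpi$. She chooses the speed $\gamma_i$ and the anchoring weight $m_i$. Rules with $m_i=0$ are DeGroot (DG) rules.

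BC find that any persistent error eliminates DG. Errors cumulate without limit unless someone anchors, and speed is no remedy. Equilibrium anchors and excess losses are of order $\varpi^{1/3}$, so the choice of rules turns a little noise into substantial disagreement.

BC evaluate opinions at $t=\infty$ and keep speeds above a fixed floor. We evaluate opinions at a finite date $T$ and drop the floor. A planner could then limit the drift by making everyone slow. It is less clear that self-interested agents would stay slow, since each could speed up and anchor instead. One might also expect the anchored equilibrium to survive when $T$ is large.

We study these questions on a fixed connected undirected network, with equally precise seeds, speeds of at most $1/2$, and small $\varpi$. Let $\ell=\log(1/\varpi)$.

Result 1 constructs a strict equilibrium in DG rules for every $T\ge\ell^2$. An agent can give her seed more weight by slowing down or by anchoring. At the margin, slowing down removes twice as much cumulated error.

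Result 2 shows that the anchored equilibrium does not survive. For $T\ge\varpi^{-1/2}$, every pure equilibrium whose excess loss is below a small constant is DG and has the asymptotics of Result 1. We do not determine whether there are also equilibria with losses above that constant.

Result 3 is a lower bound for all profiles of rules. A planner can asymptotically divide the equilibrium excess loss by four, by halving every speed, and can do no better. The table compares the two settings.

| | Long run (BC) | Deadline (Results 1–3) |
|---|---|---|
| Anchoring weight | order $\varpi^{1/3}$ | $0$ |
| Excess loss | order $\varpi^{1/3}$ | order $\varpi\ell^2$ |
| Mean squared disagreement | order $\varpi^{2/3}$ | $O(\varpi)$ |
| Equilibrium over optimal excess loss | order $\varpi^{-1/6}$ (two players) | tends to $4$ |

Result 4 treats two players with independent errors, at every noise level. Result 5 finds the order of the planner's loss when the date is uncertain and early dates have polynomially small probability.

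### 1.1 Related literature

The rules come from DeGroot (1974) and Friedkin and Johnsen (1990). DeMarzo, Vayanos and Zwiebel (2003) and Golub and Jackson (2010) study aggregation under given DG weights, and Bullo, Fagnani and Franci (2020) do so at finite dates. BC, and Como, Fagnani and Proskurnikov (2025), show that equilibrium speeds can aggregate information efficiently in the long run when transmission is exact.

The closest work is BC itself. Their Section 6 uses slow updating to average out *idiosyncratic* errors, and notes that a concern for shorter horizons would push speeds up. Against *persistent* errors, anchoring is their only effective instrument. Amir, Arieli, Ashkenazi-Golan and Peretz (2021) obtain robustness to small persistent distortions from a prescribed nonlinear rule. Our rules are linear and stationary, and agents choose them.

The planner's comparison has a familiar counterpart in inverse problems. Anchoring resembles Tikhonov regularization, and slow updating up to a deadline resembles early stopping, whose bias can fall much faster (Engl, Hanke and Neubauer, 1996). What we add is the equilibrium choice between the two instruments, and a sharp bound over all their combinations.

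## 2 Basic Model

### 2.1 The network and the rules

There are $n\ge2$ agents. The network is undirected: $A_{ij}=c_{ij}/\sum_lc_{il}$, where the link strengths $c_{ij}=c_{ji}\ge0$ define a connected graph and $c_{ii}=0$. Let $\rho$ be the stationary distribution of $A$, and let

$$\Lambda=\operatorname{diag}(\rho)(I-A).$$

This matrix is symmetric and positive semidefinite, and its kernel consists of the constant vectors. Write $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ for the eigenvalues of $n\Lambda$, and put $\lambda=\lambda_2$.

Each agent chooses $(m_i,\gamma_i)\in[0,1]\times(0,1/2]$ and follows (FJ). The cap on speeds prevents oscillation. It does not affect anchored long-run opinions, which are independent of speeds (BC, Proposition 2).

### 2.2 Seeds and errors

The state is $\theta$. The seed errors $x_i-\theta$ are independent, with mean zero and variance one. The vector $\xi$ is independent of them, with mean zero and covariance $\varpi\Sigma$. We assume

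$$q\equiv\rho^\top\Sigma\rho>0.$$

Independent errors correspond to $\Sigma=I$.

### 2.3 The objective

Agent $i$ minimizes $E(y_i^T-\theta)^2$. The average seed has loss $1/n$, so we work with the *excess loss*

$$\Delta_i=E(y_i^T-\theta)^2-\frac1n,\qquad \bar\Delta=\frac1n\sum_i\Delta_i.$$

Equilibrium means pure Nash equilibrium of the game in which rules are chosen simultaneously.

Throughout, $A$ and $\Sigma$ are fixed, and positive constants $c,C$ may depend on them. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$. In Results 1–3, limits are taken as $\varpi\to0$, uniformly over the stated range of $T$.

## 3 Some properties of opinions at the deadline

This section collects three Propositions on which the Results rest. Proofs not given in the text are in the Appendix.

### 3.1 Inertia and anchors

An agent with $m_i=1$ has loss one. When all $m_i<1$, define agent $i$'s *inertia* and *anchor* by

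$$w_i=\frac{\rho_i}{T\gamma_i(1-m_i)},\qquad k_i=\frac{\rho_im_i}{1-m_i}.$$

Since $\gamma_i=(\rho_i+k_i)/(Tw_i)$, her choice set becomes

$$k_i\ge0,\qquad w_i\ge2(\rho_i+k_i)/T. \tag{1}$$

Let $W$ and $K$ be the corresponding diagonal matrices. Let $\zeta=\operatorname{diag}(\rho)\xi$ and denote its covariance by $\varpi\Omega$, so that $\mathbf 1^\top\Omega\mathbf 1=q$. Then (FJ) reads

$$TW(y^{t+1}-y^t)=K(x-y^t)-\Lambda y^t+\zeta. \tag{2}$$

Put $Q=W^{-1}(\Lambda+K)$ and $B=I-Q/T$. The matrix $B$ is nonnegative and irreducible, with row sums at most one and diagonal entries at least $1/2$. It is also similar to a symmetric matrix. Hence $Q$ has eigenvalues $0\le\mu_1<\mu_2\le\dots\le\mu_n\le T$, with $W$-orthonormal eigenvectors $\phi_a$ and $\phi_1>0$. Define

$$F_a=\phi_a\phi_a^\top,\qquad g(\mu)=\Big(1-\frac\mu T\Big)^T,\qquad f(\mu)=\frac1T\sum_{t=0}^{T-1}\Big(1-\frac\mu T\Big)^t.$$

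Note that $\mu f(\mu)=1-g(\mu)$. We abbreviate $f_a=f(\mu_a)$ and $g_a=g(\mu_a)$.

Finally, let $u=\mathbf 1/n$ and $J=\mathbf 1\mathbf 1^\top/n$, and let $e_i$ be the $i$th unit vector. For a matrix such as $P$, we write $P_i$ for its $i$th row.

**Proposition 1.** *We have $y^T=Px+Z\zeta$, where*

$$Z=\frac1T\sum_{t=0}^{T-1}B^tW^{-1}=\sum_af_aF_a,\qquad P=I-Z\Lambda=g(Q)+ZK.$$

*With $D=P-J$,*

$$\Delta_i=|D_i|^2+\varpi Z_i\Omega Z_i^\top. \tag{3}$$

**Proof.** By (2), $y^{t+1}-x=B(y^t-x)+W^{-1}(\zeta-\Lambda x)/T$. Iterate, and use $B^tW^{-1}=\sum_a(1-\mu_a/T)^tF_a$ and $Z(\Lambda+K)=I-g(Q)$. Since $P\mathbf 1=\mathbf 1$, we have $|P_i|^2=1/n+|D_i|^2$. ∎

The two terms in (3) are the cost of weighting seeds unequally and the cost of cumulated errors.

### 3.2 What accuracy requires

Define

$$\delta=\max_{i,j}|D_{ij}|,\quad w=\sum_iw_i,\quad k=\sum_ik_i,\quad \kappa=\frac kw,\quad \pi_i=\frac{w_i}w,\quad \chi_i=\frac{k_i}k.$$

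If $k=0$, let $\chi$ be any probability vector.

**Proposition 2.**

*(i) $\delta\le C\max_j|D_{jj}|$.*

*(ii) $g_2\le n\delta+\kappa$.*

*(iii) Along any sequence of profiles with $T\to\infty$ and $\delta\to0$, we have $k=O(\delta)$ and $w\to0$.*

Anchoring and unfinished mixing both distort the weights on seeds. The proof shows that on an undirected network these distortions cannot cancel.

### 3.3 The two instruments compared

When $w$ and $k$ are small, opinions first gather around $\pi\cdot x$. They then move together toward $\chi\cdot x$, collecting errors along the way. The ratio $\kappa$ determines how far this second movement has gone by date $T$. DG corresponds to $\kappa=0$, and BC's anchored long run to $\kappa=\infty$. Put

$$p=g_1\pi+(1-g_1)\chi,\qquad \nu=\frac{f_1}w,\qquad h=-\frac{f'(\mu_1)}{f_1^2}.$$

**Proposition 3.** *Consider any sequence of deadlines and profiles with $w+k\to0$.*

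*(i) We have $\mu_1=\kappa(1+o(1))$ and $\nu\asymp1/(w+k)$. Moreover, $P_i=p+o(1)$ and $Z_i=\nu(\mathbf 1+o(1))$.*

*(ii) The effects of agent $i$'s instruments on her own opinion are*

$$
\begin{aligned}
\frac{f_1w}{g_1}\frac{\partial P_i}{\partial w_i}&=f_1(e_i-p)+(1-f_1)(\pi-p)+o(1),&
\frac{f_1w}{g_1}\frac{\partial Z_i}{\partial w_i}&=-\nu(\mathbf 1+o(1)),\\
\frac1\nu\frac{\partial P_i}{\partial k_i}&=(e_i-p)-(1-h)(\pi-p)+o(1),&
\frac1\nu\frac{\partial Z_i}{\partial k_i}&=-\nu(h\mathbf 1+o(1)).
\end{aligned}
$$

*(iii) The number $h$ is bounded. The triple $(g_1,f_1,h)$ tends to $(1,1,\frac12)$ if $\kappa\to0$, to $(0,0,1)$ if $\kappa\to\infty$, and to a point of $(0,1)^3$ if $\kappa$ has a finite positive limit.*

The variance of cumulated errors is therefore asymptotic to

$$\eta\equiv q\varpi\nu^2.$$

Suppose also that $\delta\to0$, so that $p\to u$. Define

$$\alpha_i=D_{ii}-\eta,\qquad \beta_i=D_i\cdot\pi-\eta.$$

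Differentiating (3) and using $D_i\cdot u=0$ gives

$$\frac{f_1w}{2g_1}\frac{\partial\Delta_i}{\partial w_i}=f_1\alpha_i+(1-f_1)\beta_i+o(\delta+\eta), \tag{4}$$

$$\frac1{2\nu}\frac{\partial\Delta_i}{\partial k_i}=\alpha_i-(1-h)\beta_i+o(\delta+\eta). \tag{5}$$

Here $\alpha_i$ measures the marginal cost of moving $i$'s final opinion toward her seed. Likewise, $\beta_i$ measures the marginal cost of moving it toward the early consensus $\pi\cdot x$.

## 4 Choosing the rule

### 4.1 An equilibrium without anchors

Define

$$\gamma_i^*=\frac{n\rho_i\ell}{\lambda T},\qquad \Delta^*=\frac{q}{\lambda^2}\,\varpi\ell^2.$$

**Result 1.** *For all sufficiently small $\varpi>0$ and every $T\ge\ell^2$, there is a strict equilibrium with $m_i=0$ for all $i$. In this equilibrium,*

$$\gamma_i\sim\gamma_i^*,\qquad \Delta_i\sim\Delta^*,\qquad E(y_i^T-y_j^T)^2=O(\varpi). \tag{6}$$

*It remains a strict equilibrium if all speeds in $(0,1]$ are allowed.*

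Start from a DG profile and compare raising $w_i$ by $sw$ with raising $k_i$ by $sw$, for small $s$. Both changes shift $i$'s seed weights by about $s(e_i-u)$. More inertia slows the entry of errors at every date, and cuts the cumulated error by the fraction $s$. An anchor corrects an error only between its arrival and the deadline, which on average is half the horizon. It cuts the cumulated error by $s/2$.

An agent who has optimized her speed therefore strictly dislikes a small anchor. The proof also excludes large deviations, including fast anchored rules.

By comparison, BC's Result 2 says that in the long run every rule with $m_i<\varpi/(1+\varpi)$ is dominated. The difference lies in the order of limits. The speeds in (6) fall below any fixed floor as $T$ grows.

### 4.2 Does the anchored equilibrium survive?

**Result 2.** *There is $c_0>0$, depending only on $A$ and $\Sigma$, with the following property. If $0<\varpi\le c_0$ and $T\ge\varpi^{-1/2}$, every equilibrium with $\bar\Delta\le c_0$ has $m_i=0$ for all $i$. These equilibria satisfy (6), uniformly as $\varpi\to0$.*

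For small noise and such deadlines, no equilibrium has average excess loss between $2\Delta^*$ and $c_0$. In particular, none has excess loss of order $\varpi^{1/3}$.

At an anchored steady state, each agent has chosen the right weight on her seed, so $\alpha_i\approx0$. She would still like to put weight on the early consensus, which formed before errors had cumulated: $\beta_i<0$. Inertia lets her retain a little of it. The harder case has some agents relying on inertia and others on anchors. We exclude it by applying the maximum principle to the vector $\beta$.

Result 2 concerns exact equilibrium. Since $g_1$ is tiny when $\kappa$ is large, the marginal gain that upsets an anchored profile can be very small.

### 4.3 How much better can a planner do?

**Result 3.** *For $T\ge\ell^2$, the infimum of $\bar\Delta$ over all profiles is $(\frac14+o(1))\Delta^*$. The DG profile with speeds $\gamma_i^*/2$ attains this value asymptotically.*

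Under DG, the total amount of updating is $\tau=1/w$, and the unmixed part of the seeds is of order $e^{-\lambda\tau}$. This part enters an agent's first-order condition linearly, but enters the loss quadratically. Up to logarithmic factors, agents update until $e^{-\lambda\tau}\approx\varpi$, whereas the planner stops at $e^{-2\lambda\tau}\approx\varpi$. Twice the updating produces four times the error variance.

**Proof.** With speeds $\gamma_i^*/2$ and no anchors, $Q=\tau n\Lambda$ for $\tau=\ell/(2\lambda)$. Thus $|D_i|^2\le e^{-2\lambda\tau}=\varpi$. By (3) and Proposition 3(i), $\Delta_i\sim q\varpi\tau^2=\Delta^*/4$.

Conversely, take any sequence of profiles with $\bar\Delta\le\Delta^*$. Eventually all $m_i<1$, and $\delta=O(\varpi^{1/2}\ell)$. Propositions 2(iii) and 3(i) give

$$k=O(\varpi^{1/2}\ell),\qquad w\to0,\qquad \bar\Delta\ge(1+o(1))q\varpi\nu^2.$$

Hence $\nu=O(\ell)$, so $w\ge c/\ell$ and $\kappa=O(\varpi^{1/2}\ell^2)$. It follows that $\nu\sim1/w$ and $\pi\to u$.

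Now $wQ\to n\Lambda$, so $\mu_2\sim\lambda/w=o(T)$. Proposition 2(ii) gives

$$e^{-(1+o(1))\lambda/w}=g_2=O(\varpi^{1/2}\ell^2).$$

Therefore $1/w\ge(1-o(1))\ell/(2\lambda)$, and $\bar\Delta\ge(\frac14-o(1))\Delta^*$. ∎

### 4.4 Simple examples

**The two-player case.** Here the comparison between the instruments needs no approximation.

**Result 4.** *Let $n=2$, with independent errors, any $\varpi>0$ and any $T\ge2$. Against any rule with $m_2<1$, each rule of player 1 with $m_1>0$ is strictly worse than some DG rule. Every equilibrium has $m_1=m_2=0$.*

The proof replaces the anchor by just enough inertia to keep the player's seed weights unchanged. This strictly lowers her exposure to both errors.

**Larger networks.** With independent errors, the coefficient $q/\lambda^2$ in $\Delta^*$ equals $(n-1)^2/n^3$ on the complete network and $(n-1)/n$ on the star with $n\ge3$. As in BC, the star does worse, chiefly because its center's error is not averaged away.

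## 5 Discussion: uncertain dates

The accuracy of the profile in Result 1 does not require an exact date. At date $t$, each $g_a$ is replaced by $g_a^{t/T}$, and the coefficients on the errors are $O(\ell t/T)$. The proof of Result 1 shows that $|\pi-u|$ and all $g_a$ with $a\ge2$ are $O(\Delta^*)$. The excess loss is therefore $O(\Delta^*)$ at every date in $[T/2,2T]$.

Very early decisions are a different matter. Suppose that the decision is taken at date $\lceil\vartheta T\rceil$, where $\vartheta>0$ is independent of everything else.

**Result 5.** *Suppose that $E\vartheta^2<\infty$ and $\Pr(\vartheta\le s)\asymp s^d$ as $s\to0$, for some $d>0$. For small $\varpi$ and all $T$ large enough given $\varpi$, the infimum over profiles of the expected average excess loss is of exact order*

$$\varpi^{\max\{1/2,\ d/(d+2)\}}.$$

*The constants may depend on the law of $\vartheta$.*

Exponential $\vartheta$ gives geometric discounting and has $d=1$. The planner then cannot beat the order $\varpi^{1/2}$ that anchoring achieves in BC's two-player optimum. Slow updating improves on that order exactly when $d>2$. Result 5 concerns the planner only.

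## 6 Concluding remarks

Persistent errors give people a reason to resist what they hear. They can do so by returning to their first opinion or by changing their current opinion slowly. In the long run only the first method works, and it amplifies disagreement. In the deadline equilibria described here only the second is used, and mean squared disagreement is at most of the order of the error variance.

We have left open directed networks, networks that grow as noise falls, equilibria with large losses, and equilibrium under an uncertain date.

## References

Amir, G., I. Arieli, G. Ashkenazi-Golan and R. Peretz (2021). Granular DeGroot dynamics: a model for robust naive learning in social networks. arXiv:2102.11768.

Banerjee, A. and O. Compte (2024). Consensus and disagreement: information aggregation under (not so) naive learning. *Journal of Political Economy* 132, 2790–2829. Numbering follows arXiv:2311.08256.

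Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bullo, F., F. Fagnani and B. Franci (2020). Finite-time influence systems and the wisdom of crowd effect. *SIAM Journal on Control and Optimization* 58. arXiv:1902.03827.

Como, G., F. Fagnani and A. Proskurnikov (2025). Wisdom of crowds through myopic self-confidence adaptation. arXiv:2506.18195.

DeGroot, M. (1974). Reaching a consensus. *Journal of the American Statistical Association* 69, 118–121.

DeMarzo, P., D. Vayanos and J. Zwiebel (2003). Persuasion bias, social influence, and unidimensional opinions. *Quarterly Journal of Economics* 118, 909–968.

Engl, H., M. Hanke and A. Neubauer (1996). *Regularization of Inverse Problems*. Kluwer.

Friedkin, N. and E. Johnsen (1990). Social influence and opinions. *Journal of Mathematical Sociology* 15, 193–206.

Golub, B. and M. Jackson (2010). Naive learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics* 2, 112–149.

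## Appendix

**Preliminaries.** We prove asymptotic statements along arbitrary sequences, which makes them uniform. For $0\le\mu\le T$,

$$1-\mu\le g(\mu)\le e^{-\mu},\qquad \frac1{1+\mu}\le f(\mu)\le\frac2{1+\mu}. \tag{A1}$$

Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Connectedness gives $(\operatorname{osc}v)^2\le Cv^\top\Lambda v$. Using this, and the Rayleigh quotient of $\mathbf 1$, we get

$$(\operatorname{osc}\phi_a)^2\le C\mu_a,\qquad \mu_1\le\kappa. \tag{A2}$$

For $a\ge2$, the vector $\phi_a$ changes sign, so $1/w\le\|\phi_a\|_\infty^2\le C\mu_a$. Hence, at every profile,

$$\|F_a\|\le C\mu_a,\qquad \mu_a\ge c/w\qquad(a\ge2). \tag{A3}$$

We also use $\sum_aF_aW=I$ and $F_a\Lambda=F_a(\mu_aW-K)$. The product $F_aWF_b$ equals $F_a$ if $a=b$ and is zero otherwise.

### Proof of Proposition 2

We have $(\Lambda+K)Z=I-W\sum_ag_aF_a$. Multiplying on the right by $\Lambda$ and rearranging gives

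$$\Lambda D=\Lambda P=K(I-P)+W\sum_ag_aF_a\Lambda. \tag{A4}$$

Multiplying on the left by $(I-P)^\top=\Lambda Z$ then gives

$$R\equiv\Lambda D=P^\top\Lambda P+(I-P)^\top K(I-P)+\sum_af_ag_a\Lambda F_a\Lambda. \tag{A5}$$

Every term on the right is positive semidefinite.

(i) Let $\Lambda^+$ be the pseudoinverse of $\Lambda$. Then $(I-J)D=\Lambda^+R$. Also $D\mathbf 1=0$, so $R\mathbf 1=0$ and $\operatorname{tr}(JD)=0$. Thus

$$\operatorname{tr}D=\operatorname{tr}(\Lambda^+R)\ge c\operatorname{tr}R\ge c\|R\|.$$

Consequently $|D_{ij}-D_{jj}|\le C\operatorname{tr}D$, which proves (i).

(ii) Since $ZK$ is nonnegative,

$$1+n\delta\ge\operatorname{tr}P\ge g_1+g_2\ge1-\kappa+g_2.$$

(iii) By (A5), $k_j(1-P_{jj})^2\le R_{jj}\le C\delta$. Since $P_{jj}\to1/n$, this gives $k=O(\delta)$.

Next apply (2) with $x=e_j$ and $\zeta=0$, so that all opinions stay in $[0,1]$. Summing over agents and dates gives $|\sum_iw_iP_{ij}-w_j|\le k$. Hence $|\pi_j-1/n|\le\delta+\kappa$.

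Suppose that $w\ge c$ along a subsequence. Then $\kappa\to0$ and $\pi\to u$, so $\mu_2$ is bounded. Thus $g_2$ stays away from zero, contradicting (ii). ∎

### Proof of Proposition 3

By (1), $Tw\ge2$, so $T\to\infty$.

(i) The positive vector $\psi=\sqrt w\,\phi_1$ satisfies $\sum_j\pi_j\psi_j^2=1$, and $(\operatorname{osc}\psi)^2\le Ck$ by (A2). Thus $\psi\to\mathbf 1$. Since $\psi^\top K\psi\le w\mu_1\le k$, we obtain

$$\mu_1=\kappa(1+o(1)),\qquad F_1=\frac1w\big(\mathbf 1\mathbf 1^\top+o(1)\big). \tag{A6}$$

By (A1), $\nu\asymp1/(w+k)\to\infty$.

Put $S=f_1F_1$ and $G=\sum_{a\ge2}F_a/\mu_a$. By (A3), $G$ is bounded and $Z=S+G+o(1)$. Furthermore,

$$S\Lambda=(1-g_1)F_1W-f_1F_1K,\qquad G\Lambda=I-F_1W-GK.$$

Using (A6) and $f_1\kappa=(1-g_1)(1+o(1))$, we get

$$S_i=\nu(\mathbf 1+o(1)),\qquad S_i\Lambda=\pi-p+o(1),\qquad G_i\Lambda=e_i-\pi+o(1). \tag{A7}$$

Together with $P=I-Z\Lambda$, this proves (i).

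(iii) We have $0\le-f'\le1/2$ on $[0,T]$. For $\mu_1>0$, differentiating $\mu f=1-g$ gives

$$h=\frac{f_1+g'(\mu_1)}{f_1(1-g_1)}.$$

These two facts give $0\le h\le2$, for $\mu_1\le1$ and $\mu_1\ge1$ respectively.

Since $\mu_1/T\le k/2\to0$, we have $g'(\mu_1)\sim-g_1$. The limit for $\kappa\to\infty$ now follows from (A1). The other limits follow because $g$ and $f$ converge locally uniformly, with their derivatives, to $e^{-\mu}$ and $(1-e^{-\mu})/\mu$. At a finite positive $\mu$ these limits satisfy $0<g<f<1$, which gives $0<h<1$.

(ii) For a contour surrounding the eigenvalues,

$$Z=\frac1{2\pi\mathrm i}\oint f(z)(zW-\Lambda-K)^{-1}dz,\qquad (zW-\Lambda-K)^{-1}=\sum_a\frac{F_a}{z-\mu_a}.$$

Differentiate under the integral and use $-zf(z)=g(z)-1$. This gives formulas of Daleckii–Krein type (see Bhatia, 1997, Chapter V):

$$\frac{\partial Z_i}{\partial w_i}=\sum_{a,b}g[\mu_a,\mu_b](F_a)_{ii}(F_b)_i,\qquad \frac{\partial Z_i}{\partial k_i}=\sum_{a,b}f[\mu_a,\mu_b](F_a)_{ii}(F_b)_i. \tag{A8}$$

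Square brackets denote divided differences, which are derivatives when the arguments coincide.

For $a\ge2$, (A2) and (A3) give $\mu_a\to\infty$ and $\mu_1/\mu_a\to0$. Eventually, therefore,

$$g_a\le|g'(\mu_a)|\le|g'(\mu_1)|e^{-(\mu_a-\mu_1)(T-1)/T}\le2g_1e^{-\mu_a/2}.$$

Also $f_a=o(f_1)$ by (A1). It follows that

$$g[\mu_1,\mu_a]\sim-\frac{g_1}{\mu_a},\qquad f[\mu_1,\mu_a]\sim-\frac{f_1}{\mu_a}.$$

Now let $2\le a\le b$. The quantity $\mu_a\mu_b|g[\mu_a,\mu_b]|$ is at most $2\mu_a^2|g'(\mu_a)|$ if $\mu_b\le2\mu_a$, and at most $2\mu_ag_a$ otherwise. It is therefore $o(g_1)$. The identity $f_a+\mu_bf[\mu_a,\mu_b]=-g[\mu_a,\mu_b]$ then gives $\mu_a\mu_bf[\mu_a,\mu_b]=O(1)$.

By (A3) and (A6), the terms of (A8) contribute as follows. All coefficients of $S_i$ are scalars.

| Terms | To $\frac{f_1w}{g_1}\,\partial Z_i/\partial w_i$ | To $\frac1\nu\,\partial Z_i/\partial k_i$ |
|---|---|---|
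| $a=b=1$ | $-(1+o(1))S_i$ | $-(h+o(1))S_i$ |
| $a\ge2,\ b=1$ | $O(w)S_i$ | $O(1/\nu)S_i$ |
| $a=1,\ b\ge2$ | $-f_1G_i+o(1)$ | $-G_i+o(1)$ |
| $a,b\ge2$ | $o(1)$ | $o(1)$ |

Sum each column, and apply (A7) and $\partial P_i=-(\partial Z_i)\Lambda$. ∎

### A lemma on DG profiles

**Lemma A1.** *Let $\varpi\to0$ along DG profiles with $w\to0$, $Tw\to\infty$, $\pi\to u$ and $\eta\to0$. If $\delta=O(\eta)$ and $\operatorname{tr}D\sim n\eta$, then (6) holds.*

**Proof.** Under DG, $\mu_1=0$ and $\nu=1/w$. Also $\operatorname{tr}D=\sum_{a\ge2}g_a\asymp g_2$, so $g_2\asymp\varpi/w^2$. Since $wQ\to n\Lambda$, we have $\mu_2\sim\lambda/w=o(T)$. Taking logarithms gives

$$(1+o(1))\lambda/w=\ell-2\log(1/w)+O(1).$$

Thus $1/w\sim\ell/\lambda$. This gives $\gamma_i\sim\gamma_i^*$ and, by (3), $\Delta_i\sim\eta\sim\Delta^*$.

Finally, $F_1=\mathbf 1\mathbf 1^\top/w$ exactly, so $Z_i-Z_j=O(1)$. Mean squared disagreement is therefore $O(\delta^2+\varpi)=O(\varpi)$. ∎

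### Proof of Result 1

**Step 1: a DG profile at which every speed is stationary.** Take $\tau\in[\ell/(2\lambda),\,2\ell/\lambda]$ and $v$ in the closed unit ball of $\mathbf 1^\perp$. Consider the DG profile with $w=1/\tau$ and $\pi=u+z$, where

$$z=2(\sigma+\eta)v,\qquad \sigma=\sum_{a\ge2}g(\lambda_a\tau),\qquad \eta=q\varpi\tau^2.$$

Since $T\ge\ell^2$, we have $\sigma=e^{-(1+o(1))\lambda\tau}$, and so $\tau|z|\to0$. All speeds are $O(\ell/T)$, so they are feasible and interior.

By the min–max principle, $\mu_a=\lambda_a\tau(1+O(|z|))=\lambda_a\tau+o(1)$. Thus

$$D=\mathbf 1z^\top+H,\qquad H=\sum_{a\ge2}g_aF_aW,\qquad \operatorname{tr}H\sim\sigma.$$

Here $H_{ii}\ge0$ and $|H_{ij}|\le\sqrt{w_j/w_i}\,\operatorname{tr}H$. In particular, $\delta=O(\sigma+\eta)$. Since $f_1=g_1=1$, (4) gives

$$\Phi_i\equiv\frac w2\frac{\partial\Delta_i}{\partial w_i}=z_i+H_{ii}-\eta+o(\sigma+\eta).$$

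When $|v|=1$,

$$v\cdot\Phi\ge2(\sigma+\eta)-\sigma-o(\sigma+\eta)>0.$$

Moreover, $\sum_i\Phi_i=\sigma-n\eta+o(\sigma+\eta)$. This is positive at the lower endpoint for $\tau$, where $\sigma=\varpi^{1/2+o(1)}$. It is negative at the upper endpoint, where $\sigma=\varpi^{2+o(1)}$.

The continuous field $((I-J)\Phi,\,-\sum_i\Phi_i)$ thus points outward on the boundary of the domain of $(v,\tau)$. By Brouwer's theorem it has a zero, and there $\Phi=0$. Fix such a profile. It satisfies $\sigma\sim n\eta$ and $\delta=O(\eta)$, so Lemma A1 gives (6). By (4), (5) and Proposition 3(iii), it also satisfies

$$D_{ii}\sim\eta,\qquad \frac{\partial\Delta_i}{\partial w_i}=0,\qquad w\frac{\partial\Delta_i}{\partial k_i}\sim\eta. \tag{A9}$$

**Step 2: a weakly profitable deviation must be small.** Suppose that, along a sequence with $\varpi\to0$, agent $i$ has a different rule with $\tilde\Delta_i\le\Delta_i$. Tildes refer to the profile after her deviation. Then $\tilde m_i<1$ and $\tilde P_i\to u$.

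We first check that Proposition 3 applies. For $j\ne i$ we have $k_j=0$, so

$$\tilde P_{ij}=w_j\sum_a\tilde g_a(\tilde F_a)_{ij}\to\frac1n.$$

The terms with $a\ge2$ in the sum are bounded, by (A1) and (A3), while $w_j\to0$. Hence $e^{-\tilde\mu_1}\|\tilde\phi_1\|_\infty^2\to\infty$. By (A2), every entry of $\tilde\phi_1$ is eventually at least $\|\tilde\phi_1\|_\infty/2$. Since $\tilde\phi_1^\top(\tilde W+\tilde K)\tilde\phi_1\le1+\tilde\mu_1$,

$$\tilde w+\tilde k\le\frac{4(1+\tilde\mu_1)}{\|\tilde\phi_1\|_\infty^2}\to0.$$

Apply Proposition 3(i) with $\tilde\chi=e_i$. It gives $\tilde g_1w_j/\tilde w\to1/n$, and therefore $\tilde w\sim\tilde g_1w$. The inequality $\tilde\Delta_i\le\Delta_i\sim q\varpi/w^2$ requires $\tilde\nu\le(1+o(1))/w$, that is, $\tilde f_1/\tilde g_1\le1+o(1)$. But

$$\frac{f(\mu)}{g(\mu)}\ge\frac{e^\mu-1}\mu\ge1+\frac\mu2.$$

Thus $\tilde\mu_1\to0$. Consequently

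$$s\equiv\frac{\tilde w_i-w_i}w\to0,\qquad r\equiv\frac{\tilde k_i}w\to0,$$

with $r\ge0$ and $(s,r)\ne(0,0)$.

**Step 3: small deviations are strictly worse.** Expanding (3) gives

$$\tilde\Delta_i-\Delta_i\ge|\tilde P_i-P_i|^2+\Psi(s,r),$$

where

$$\Psi(s,r)=2D_i\cdot(\tilde P_i-P_i)+2\varpi Z_i\Omega(\tilde Z_i-Z_i)^\top.$$

The segment from $(0,0)$ to $(s,r)$ is feasible, and along it $\kappa\to0$ and $\pi\to u$. Integrating Proposition 3(ii) over it yields

$$\tilde P_i-P_i=(s+r)(e_i-u)+o(|s|+r),$$

$$\tilde Z_i-Z_i=-\frac1w\Big[\Big(s+\frac r2\Big)\mathbf 1+o(|s|+r)\Big].$$

By (A9) and $\delta=O(\eta)$, we get $\Psi=\eta r+o(\eta(|s|+r))$. If $|s|\le2r$, this is strictly positive, a contradiction.

Suppose instead that $|s|>2r$. Then $|\tilde P_i-P_i|^2\ge cs^2$, and a crude bound on $\Psi$ suffices. Along the segment, $Q$, $W^{-1}$ and their first two derivatives in $(s,r)$ are $O(\ell)$. The matrix $B=I-Q/T$ is substochastic. By the product rule, the first and second derivatives of $B^t$ are $O(\ell)$ and $O(\ell^2)$ for all $t\le T$. The second derivatives of $Z$ and $P$ are therefore $O(\ell^3)$.

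Since $|D_i|=O(\varpi\ell^2)$ and $|Z_i|=O(\ell)$, the second derivatives of $\Psi$ are $O(\varpi\ell^5)$. By (A9), $\partial_s\Psi(0,0)=0$ and $\partial_r\Psi(0,0)>0$. Taylor's theorem gives

$$\tilde\Delta_i-\Delta_i\ge(c-C\varpi\ell^5)s^2>0,$$

again a contradiction. The profile is a strict equilibrium.

**Step 4: speeds above $1/2$.** Allow $\tilde\gamma_i\in(1/2,1]$. The eigenvalues $\tilde\mu_a$ are still nonnegative, and their sum is $T\sum_j\tilde\gamma_j\le T+O(\ell)$. Thus $\tilde\mu_1<T$, and any $\tilde\mu_a>T$ satisfies

$$|\tilde g_a|\le(C\ell/T)^T\le e^{-\tilde\mu_a}.$$

Step 2 and the proof of Proposition 3(i) use the cap only through $\mu_1<T$ and $|g_a|\le e^{-\mu_a}$, so they still apply. They show that a weakly profitable deviation has $(s,r)\to0$. This forces $\tilde\gamma_i\to0$, a contradiction. ∎

### Proof of Result 2

Take a sequence of equilibria with $\varpi\to0$, $T\ge\varpi^{-1/2}$ and $\bar\Delta\to0$. We show that some subsequence is DG and satisfies (6).

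This suffices. By contradiction, it yields $c_0$ such that all equilibria with $\varpi\le c_0$ and $\bar\Delta\le c_0$ are DG and have $\bar\Delta\le2\Delta^*$. Their excess losses then vanish with $\varpi$, and a second application gives (6) uniformly.

**Step 1: limiting first-order conditions.** Eventually all $m_i<1$. By (3) and Propositions 2 and 3, the quantities $\delta,w,k,\eta$ tend to zero and $p\to u$.

Pass to a subsequence on which $\kappa\to\kappa_*\in[0,\infty]$ and $\pi,\chi,f_1,g_1,h$ converge. In limiting equations, these last five symbols denote their limits. We may also assume that $D,\eta,k,\alpha,\beta$, each divided by $\delta+\eta$, converge. Denote these limits by hats. They are finite because $k=O(\delta)$, and

$$\max_{i,j}|\hat D_{ij}|+\hat\eta=1. \tag{A10}$$

An agent can always raise $w_i$, so (4) gives

$$f_1\hat\alpha_i+(1-f_1)\hat\beta_i\ge0,\quad\text{with equality if }\kappa_*<\infty\text{ and }\pi_i>0. \tag{A11}$$

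To see the equality, note that $\kappa_*<\infty$ keeps $f_1$ away from zero. Then $\eta\to0$ implies $Tw\ge w/\sqrt\varpi\to\infty$. If $\pi_i>0$, agent $i$'s speed tends to zero, so she can also lower $w_i$.

Next move $(k_i,w_i)$ in the direction $(1,2/T)$. By (1) this is always feasible, and the opposite move is feasible when $k_i>0$. By (4), the change in $w_i$ adds $O\big(g_1(\delta+\eta)/(Tf_1^2)\big)$ to (5). This is $o(\delta+\eta)$ by (A1). Hence

$$\hat\alpha_i-(1-h)\hat\beta_i\ge0,\quad\text{with equality if }k_i>0\text{ infinitely often}. \tag{A12}$$

In particular, equality holds if $\kappa_*>0$ and $\chi_i>0$.

Add $1-h$ times (A11) to $1-f_1$ times (A12). This gives $(1-hf_1)\hat\alpha_i\ge0$, so $\hat\alpha_i\ge0$ by Proposition 3(iii). Thus $\hat D_{ii}\ge\hat\eta\ge0$. Proposition 2(i) and (A10) now imply

$$\operatorname{tr}\hat D>0. \tag{A13}$$

The rows of $\hat D$ sum to zero, so if they were all equal its trace would vanish. Hence $\Lambda\hat D\ne0$.

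**Step 2: an equation for $\hat D$ when $\kappa_*>0$.** In (A4), the terms with $a\ge2$ are $O(w\mu_ae^{-\mu_a})=o(w)=o(k)$. By (A6),

$$F_1\Lambda=\kappa\big[\mathbf 1(\pi-\chi)^\top+o(1)\big].$$

Therefore

$$\Lambda\hat D=\hat k\big[\operatorname{diag}(\chi)(I-J)+g_1\pi(\pi-\chi)^\top\big], \tag{A14}$$

and $\hat k>0$ because $\Lambda\hat D\ne0$. We shall use the maximum principle: $(\Lambda v)_i\ge0$ where a vector $v$ is largest, and $(\Lambda v)_i\le0$ where it is smallest.

**Step 3: $\kappa_*=\infty$ is impossible.** Here $g_1=f_1=0$, $h=1$ and $\chi=u$. Equality in (A12) gives $\hat D_{jj}=\hat\eta$ for all $j$.

By (A14), $(\Lambda\hat D)_{ij}<0$ for $i\ne j$. So column $j$ of $\hat D$ has its only maximum on the diagonal, and $\hat D_{ij}<\hat\eta$ for $i\ne j$. Any $i$ with $\pi_i<1$ then has $\hat\beta_i<0$, contradicting (A11).

**Step 4: $0<\kappa_*<\infty$ is impossible.** Put $z=\pi-u$. From $g_1\pi+(1-g_1)\chi=u$ we get

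$$\chi=u-\frac{g_1}{1-g_1}z,\qquad \pi-\chi=\frac z{1-g_1}.$$

Since $\hat\beta=\hat Dz-\hat\eta\mathbf 1$, equation (A14) gives

$$(\Lambda\hat\beta)_i=\hat k\Big[\chi_iz_i+\frac{g_1}{1-g_1}|z|^2\pi_i\Big]. \tag{A15}$$

Suppose that $\hat\beta$ has a positive maximum at $i$. Then (A11) is strict, so $\pi_i=0$. Hence $z_i<0$ and $\chi_i>0$, and (A15) is negative. This contradicts the maximum principle.

Suppose that $\hat\beta$ has a negative minimum at $i$. Then (A12) is strict, so $\chi_i=0$. Hence $z_i>0$ and $\pi_i>0$, and (A15) is positive. This is again a contradiction.

Thus $\hat\beta=0$. Any $z_i>0$ would make (A15) positive, so $z=0$. It follows that $\hat\eta=0$ and $\chi=u$. Equality in (A12) then gives $\hat D_{ii}=0$ for all $i$, contradicting (A13).

**Step 5: $\kappa_*=0$ implies DG.** Now $f_1=g_1=1$, $h=1/2$ and $\pi=u$. Equality in (A11) gives $\hat\alpha=0$, so $n\hat\eta=\operatorname{tr}\hat D>0$. Also $\hat\beta_i=-\hat\eta$. The left side of (A12) therefore equals $\hat\eta/2>0$, and every $k_i$ is eventually zero.

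We have also shown that $\delta=O(\eta)$, $\operatorname{tr}D\sim n\eta$ and $Tw\to\infty$. Lemma A1 gives (6). ∎

### Proof of Result 4

A rule with $m_i=1$ has loss one. Against any rule of the other player, DG with a small speed does better: it lowers the weight on $x_i$ at first order in $\gamma_i$, and all other terms of the loss are of second order. It remains to treat $0<m_1<1$ and $m_2<1$.

Here $P_{12}=(Z_{11}-Z_{12})/2$, so player 1's loss is

$$(1-P_{12})^2+P_{12}^2+\frac\varpi4\big[(Z_{12}+2P_{12})^2+Z_{12}^2\big].$$

Both $P_{12}$ and $Z_{12}$ are positive. It is enough to find a DG rule with the same $P_{12}$ and a smaller $Z_{12}$.

First set $k_1=0$, holding $w_1$ fixed. This raises $B_{11}$ and leaves the other entries of $B$ unchanged, so $P_{12}=g(Q)_{12}+k_2Z_{12}$ weakly rises. Then raise $w_1$ until $P_{12}$ returns to its original value. This is possible because $P_{12}\to0$ as $w_1\to\infty$.

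Both changes respect (1). By the min–max principle, they weakly raise both eigenvalues $b_a=1-\mu_a/T\ge0$ of $B$. They strictly raise $b_1+b_2=2-\gamma_1-\gamma_2$.

Put $s_t=\sum_{j=0}^tb_1^jb_2^{t-j}$. By the Cayley–Hamilton theorem, $(B^{t+1})_{12}=B_{12}s_t$. Therefore

$$\frac{P_{12}}{Z_{12}}=k_2+Tw_2\,\frac{s_{T-1}}{s_0+\dots+s_{T-2}}.$$

For $t\ge1$, the ratio

$$\frac{s_t}{s_{t-1}}=b_2+\Big(\sum_{j=0}^{t-1}b_1^{j-t}b_2^{t-1-j}\Big)^{-1}$$

is nondecreasing in $b_1$. By symmetry and continuity, it is also nondecreasing in $b_2$. The first ratio, $s_1/s_0=b_1+b_2$, strictly rises. Hence $P_{12}/Z_{12}$ strictly rises, and $Z_{12}$ strictly falls. ∎

### Proof of Result 5

*Upper bound.* Take DG rules with $\gamma_i=n\rho_i\tau/T$. At date $\lceil\vartheta T\rceil$, each agent's seed weights are within $e^{-\lambda\tau\vartheta}$ of $u$, and her coefficients on the errors are $O(\tau(\vartheta+1))$. The expected excess loss is $O(\tau^{-d}+\varpi\tau^2)$. Choosing $\tau=\varpi^{-1/(d+2)}$ gives $O(\varpi^{d/(d+2)})$.

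Alternatively, take $\gamma_i=1/2$ and $k_i=\varpi^{1/4}$. As the date grows,

$$Z\to(\Lambda+\varpi^{1/4}I)^{-1},\qquad P\to\varpi^{1/4}(\Lambda+\varpi^{1/4}I)^{-1}=J+O(\varpi^{1/4}).$$

The limiting excess loss is $O(\varpi^{1/2})$. By bounded convergence, so is the expected excess loss for large $T$.

*Lower bound.* Take a sequence with $\varpi\to0$, $T\ge1/\varpi$ and expected average excess loss $V\to0$. Fix $s_0>0$ with $\Pr(\vartheta\ge s_0)\ge1/2$. At some date $t\ge s_0T$, the average excess loss is at most $2V$. Define $w$ using the deadline $t$. Propositions 2 and 3 give

$$w+k\to0,\qquad k^2=O(V),\qquad \frac{\varpi}{(w+k)^2}=O(V).$$

If $k\ge w$, multiplying the last two estimates gives $V\ge c\varpi^{1/2}$.

If $k<w$, then $V\ge c\varpi/w^2$, and in particular $Tw\to\infty$. Some agent $j$ has $w_j\ge w/n$, and hence $\gamma_j\le C/(Tw)$. At every date up to $Tw/(4C)$, she puts weight at least $3/4$ on her own seed, so her excess loss is at least $1/16$. These dates have probability at least $cw^d$. Therefore

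$$V\ge c\max\{w^d,\ \varpi/w^2\}\ge c\,\varpi^{d/(d+2)}.$$

In both cases, $V\ge c\,\varpi^{\max\{1/2,\ d/(d+2)\}}$. ∎
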